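# Forward Search Cannot Be Optimally Efficient in Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the continuous forward search of Ieong, Lambert, Shoham and Brafman can be improved. On graphs, A* with a consistent heuristic does no avoidable work, apart from breaking ties. We show that no forward search has a comparable guarantee in Lipschitz domains. Consider states of dimension $n\ge2$, actions of dimension $m$, the maximum norm, and an absorbing goal of zero cost. For a fixed depth bound $d$ and accuracy $\epsilon$, grid search needs $O(W)$ queries, where $W=\epsilon^{-\min(n+m,md)}$. For every correct forward algorithm, even a randomized one, we give a single instance on which it needs $\Omega(W/\log^4W)$ queries at every small $\epsilon=2^{-j}$, although $O(\log^2W)$ forward queries certify the answer. The grid therefore has the best possible competitive ratio, up to logarithmic factors. If the transitions' Lipschitz constant in the state exceeds 1, the gap grows exponentially with $d$. These instances contain steps of zero cost. When the cost and heuristic functions are known and $d\ge\lceil n/m\rceil+2$, a second construction gives a similar gap for every $n\ge1$, with step costs of at least 1 and heuristic error at most $2\epsilon$ at reachable non-goal states.

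## Introduction

A planner that steers a rover or chooses a billiard shot often knows its world only through a simulator. Ieong *et al.* (2007) proposed a forward search for such problems. It uses Lipschitz continuity to extend each simulated action to a bound on nearby actions, and it returns a plan together with a lower bound on the optimal cost. Their implementation performed about as well as a grid, and they expected refinements to do substantially better. Two classical examples suggest what a refinement might aim for.

The first is A*. With a consistent heuristic, any node whose estimate is below the optimal cost must be expanded by every equally informed algorithm that is guaranteed to find optimal plans (Dechter & Pearl 1985). This holds even against a rival designed for the instance at hand.

The second is saw-tooth minimization of a Lipschitz function. In one dimension it comes within a constant factor of the fewest evaluations that certify the answer (Hansen, Jaumard, & Lu 1991). In any fixed dimension a branch-and-bound method does the same, provided the stated Lipschitz constant exceeds the true one by a fixed factor (Bachoc, Cesari, & Gerchinovitz 2021; Zhao 2026).

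The algorithm of Ieong *et al.* combines these two methods. Our main contribution is to show that their common guarantee is lost, for this algorithm and for every other that queries only states it has reached. A rival subject to the same restriction can be faster by almost the size of the entire grid. Tie-breaking plays no role: our hard instances share one known optimal plan, and all the difficulty lies in proving the lower bound.

The idea is as follows. Suppose almost all state-action pairs at some depth lead to the same state. A small unseen bump in the transition function might lead to a nearby, cheaper state. One can exclude this by sampling all those pairs finely, or by checking that no nearby state is cheaper. In finite dimension the second check takes few samples. However, a forward search can take these samples only if it finds bumps that lead there. We supply such bumps and hide them.

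Earlier lower bounds come from two sources. In discrete search, Helmert *et al.* (2019, Theorem 12) obtain an exponential gap using an inconsistent heuristic, whereas our heuristics are consistent. In continuous control, Chow and Tsitsiklis (1989) and Belomestny (2026) prove worst-case bounds. These do not compare an algorithm with the shortest certificate for the same instance. Like Belomestny, we record actions in state coordinates, hide bumps in the transition function, and use a standard coupling argument. What is new is that the bumps give access to a short certificate, at all scales at once. Our restriction on queries is known in reinforcement learning as local access (Yin *et al.* 2022).

We first define the query model and describe the two constructions. We then state and prove the guarantees, and close with their limitations.

## Model & Terminology

We use the model of Ieong *et al.* with $\mathcal S=\mathbb R^n$, $\mathcal A=[-1,1]^m$ and the maximum norm.

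**Definition 1.** An *instance* consists of

- a starting state $s_0$ and an open goal set $\mathcal G$ that can be reached from it;
- a transition function $T(s,a)$, with Lipschitz constants $t_s$ in $s$ and $t_a$ in $a$;
- a cost function $C(s,a)\ge0$, with Lipschitz constants $c_s$ and $c_a$;
- an admissible heuristic $H(s)\ge0$, with Lipschitz constant $h_s$. $\triangleleft$

The five constants are arbitrary fixed positive numbers. A plan is *complete* if it ends in $\mathcal G$, and $\mathrm{OPT}$ is the infimum of the costs of complete plans. An instance is *regular* if $T(\mathcal G\times\mathcal A)\subseteq\mathcal G$, if $C=0$ on $\mathcal G\times\mathcal A$, and if $H$ is consistent, meaning that $H(s)\le C(s,a)+H(T(s,a))$ for all $s,a$.

An algorithm is given the constants, $s_0$, $H(s_0)$, $\mathcal G$, a depth bound $d\ge1$ and an accuracy $0<\epsilon\le1/2$. A *query* $(s,a)$ returns $T(s,a)$, $C(s,a)$ and $H(T(s,a))$. A sequence of queries is *forward* if each queried state is $s_0$ or was returned earlier. A forward algorithm makes only such queries. It may query at any depth, compare states, use randomness, and perform any measurable computation for free.

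**Definition 2.** A pair $(L,\pi)$ is a *valid answer* if

- $L\le\mathrm{OPT}$;
- $\pi$ has exactly $d$ actions, or is shorter and complete;
- the cost of $\pi$ plus the heuristic value of its last state is at most $L+\epsilon$.

An algorithm is *correct* if on every regular instance it returns a valid answer with probability at least $2/3$. $\triangleleft$

This is the output specified by Ieong *et al.*, but some extra condition on the goal is needed to attain it. Take $n=m=1$, $s_0=-1$, $\mathcal G=(0,\infty)$, $T(s,a)=s+1$, $C=1$, $H=0$, $d=2$ and $\epsilon=1/2$. A valid answer has a plan of cost 2 and $L\ge3/2$. Once a deterministic algorithm has stopped, we can add to $T$ a small positive bump on actions it never tried, and then $\mathrm{OPT}=1$. Thus Theorems 1 and 3 of that paper cannot both hold as stated. Regularity removes this obstacle.

**Definition 3.** Let $K\ge1$. A *$K$-certificate* for a bound $L$ is a forward sequence of queries with the following property. Every instance that has the same $s_0$ and $\mathcal G$, gives the same answers, and obeys the five constants multiplied by $K$, has $\mathrm{OPT}\ge L$. $\triangleleft$

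In the *known-cost* model, the algorithm also receives $C$ and $H$ in full, and Definition 3 ranges only over instances with these $C$ and $H$.

Throughout, we write
$$\lambda=\max(1,t_s),\qquad q=\min(n+m,md),\qquad W=(\lambda^d/\epsilon)^q .$$
Constants, including those in $O$ and $\Omega$, may depend on $n,m,K$ and the five Lipschitz constants. They may depend on $d$ only when $t_s\le1$. We write $e_1$ for the first unit vector and $u_+=\max(u,0)$.

## Construction

### Stations

Our instances move through a sequence of distant regions, which we call stations. Let $Y=[-1,1]^n$ and $h=\min(h_s,\,c_s/(1+t_s))$.

A *chain* consists of compact sets $V_0,\dots,V_d\subseteq Y$ containing $0$, the set $V_{d+1}=Y$, and, for $0\le j\le d$, functions
$$T_j:V_j\times\mathcal A\to V_{j+1},\qquad C_j:V_j\times\mathcal A\to\mathbb R_+,\qquad H_j:V_j\to\mathbb R_+ .$$
We require that $T_j$ and $C_j$ obey the constants of Definition 1, that $H_j$ is $h$-Lipschitz, and that $T_d=0$. We also require $H_j(v)\le C_j(v,a)+H_{j+1}(T_j(v,a))$, where $H_{d+1}=0$.

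**Lemma 1.** *For all sufficiently large $D$ there are points $p_0=0,\dots,p_{d+1}$, pairwise at least $D$ apart, and a regular instance with $s_0=0$ and $\mathcal G=p_{d+1}+(-1,1)^n$, such that for $j\le d$ and $v\in V_j$,*
$$T(p_j+v,a)=p_{j+1}+T_j(v,a),\quad C(p_j+v,a)=C_j(v,a),\quad H(p_j+v)=H_j(v).$$
*Goal states are sent to $p_{d+1}$. With $V=\bigcup_{j\le d+1}(p_j+V_j)$, the cost at any state is*
$$C(s,a)=\min_{u\in V}\big(C(u,a)+c_s\|s-u\|\big).\tag{1}$$
*The threshold for $D$ depends only on the Lipschitz constants and an upper bound on the $C_j$ and $H_j$. The points $p_j$ depend only on $D,d,t_s$. The functions $C$ and $H$ do not depend on the $T_j$.*

The proof is in the Appendix. We call $p_j+V_j$ *station $j$*. Within each construction, all instances use the same $D\ge4$.

### Base construction

Let $n\ge2$ and fix $K\ge1$. Set
$$k=\min(\lceil n/m\rceil,\,d-1),\qquad \mu=\min(1,t_s),\qquad c=\min(h,c_a),$$
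$$\kappa=K\max(\lambda,\;5c_s\mu^{-d}/c),\qquad \theta=\frac1{20\kappa},\qquad r=\frac{\theta}{6\kappa}.$$
Note that $q-m=\min(n,mk)$ and $\lambda\mu=t_s$.

**The tour.** Let $R=\{y:1/2\le\|y\|\le1\}$. Choose a finite set $P\subset R$ that contains $\frac34e_1$ and comes within $r$ of every point of $R$. Let $\Gamma:[0,1]\to Y$ be a polygonal path that goes straight from $0$ to $-\frac12e_1$, and then visits all of $P$ without leaving $R$. Such a path exists because $n\ge2$. We traverse it at constant speed, so that $\Gamma$ is $\ell$-Lipschitz, where $\ell\ge1/2$ is its length.

**The doors.** For each $i\ge0$, pack the slab
$$\{x\in[-1,1]^q:\ 1/(i+2)\le x_1\le1/(i+1)\}$$
with a grid of disjoint open cubes of side $2^{-i-2}$. Since $(i+1)(i+2)\le2^{i+2}$, there is room for
$$M_i\ge2^{iq}/(i+2)^2$$
cubes. Choose one cube in each slab. We call it *door $i$* and denote its center by $z_i$. Define
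$$f(x)=2^{-i}\,\Gamma\big(1-2^{i+3}\|x-z_i\|\big)\quad\text{on door }i,$$
and $f=0$ outside the doors.

Each piece, extended by zero, is $8\ell$-Lipschitz. A segment joining two different doors contains a point outside both, so $f$ is also $8\ell$-Lipschitz. The image of door $i$ contains $2^{-i}P$, and it lies in the union of $2^{-i}R$ and the ray $\{-te_1:t\ge0\}$.

**The chain.** Let $\sigma_j=\min(1,t_a)\mu^j$ for $j\le k$, and $\sigma_j=\min(1,t_a)\mu^j/(8\ell)$ for $k<j\le d$. Set $V_j=\sigma_jY$. The *coordinate* of a state $s$ relative to station $j$ is $y=(s-p_j)/\sigma_j$. Let $\gamma=c\sigma_d/5$ and $\beta=1/8$, and let clip denote coordinatewise projection onto $Y$.

| Station | Next coordinate | Cost | Heuristic |
|---|---|---|---|
| $j<k$ | first $n$ entries of $(a,y)$ | $0$ | $0$ |
| $j=k$ | $f(y_1,\dots,y_{q-m},a)$ | $0$ | $0$ |
| $k<j<d$ | $\mathrm{clip}(\lambda y)$ | $\gamma(\lVert y\rVert-\frac12)_+$ | $0$ |
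| $j=d$ | center of the goal | $\gamma(\beta+\lVert y\rVert+\lVert a\rVert)$ | $\gamma(\beta+\lVert y\rVert)$ |

This is a chain. In the original units, the transitions in the first two rows have Lipschitz constants at most $\mu$ in the state and $t_a$ in the action. The transition in the third row has constant $\lambda\mu=t_s$. All costs and heuristics have constants at most $c/5$, and consistency is immediate.

Let $\mathcal F$ be the family of instances obtained from all choices of doors. The first $k+1$ actions can present any point of $[-1,1]^q$ to $f$. A state with coordinate $u$ at station $k+1$ has coordinate $\mathrm{clip}(\lambda^{j-k-1}u)$ at each later station $j\le d$. We write $\Lambda=\lambda^{d-k-1}$ for the total amplification.

Every complete plan costs at least $\gamma\beta$. Since $f(0)=0$, the plan of $d+1$ zero actions costs exactly $\gamma\beta$. It is therefore optimal throughout $\mathcal F$.

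### Handling known costs

The second construction allows $n\ge1$, requires $d\ge\lceil n/m\rceil+2$, and depends on $\epsilon$. Now $k=\lceil n/m\rceil$ and $q=n+m$. Set
$$\omega=\min(h,c_a/t_a),\qquad\delta=\frac{2\epsilon}{\omega t_s},\qquad\rho=\delta\,t_s^{\,k+2-d}.$$
Keep $V_0,\dots,V_k$ and $T_0,\dots,T_{k-1}$ as above. The remaining stations are the segments
$$V_j=[0,\delta t_s^{\,j+1-d}]\,e_1\quad(k<j<d),\qquad V_d=[-t_s\delta,t_s\delta]\,e_1 .$$
They lie in $Y$ when $\epsilon$ is below a suitable constant. There is one door, centered at a pair $(v^*,a^*)\in V_k\times\mathcal A$:
$$T_k(v,a)=\big(\rho-\max(t_s\|v-v^*\|,\ t_a\|a-a^*\|)\big)_+e_1,\qquad T_j(v,a)=t_sv\quad(k<j<d).$$
For real $u$ let $\psi(u)=2\epsilon+\omega\min(u,0)$. The costs and heuristics are
$$C_j=1\ \ (j\le d-2),\qquad C_{d-1}=1+c_a\|a\|,\qquad C_d=H_d=1+\psi(v_1),$$
and $H_j=d+1-j$ for $j<d$. Since $0\le\psi(v_1)\le2\epsilon$ on $V_d$ and $\omega\le h\le c_s$, this is a chain.

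Every reachable point of $V_d$ has $v_1\ge0$. Hence $\mathrm{OPT}=d+1+2\epsilon$, the plan of $d+1$ zero actions is optimal, and $H$ is within $2\epsilon$ of the true remaining cost at every reachable state.

## Formal guarantees

**Theorem 1.** *Let $n\ge2$, $m,d\ge1$ and $K\ge1$. There is a constant $\epsilon_0>0$ such that the family $\mathcal F$ has the following properties.*

*(a) For every $\epsilon\le1/2$, every instance in $\mathcal F$ has a $K$-certificate for $\mathrm{OPT}-\epsilon$ with $O(\log^2W)$ queries.*

*(b) For every correct forward algorithm there is one instance in $\mathcal F$ on which, for every $\epsilon=2^{-j}\le\epsilon_0$, it makes $\Omega(W/\log^4W)$ queries in expectation.*

*(c) If queries at arbitrary states are allowed, one correct algorithm makes $O(\log^2W)$ queries on all of $\mathcal F$.*

**Theorem 2.** *Consider the known-cost model with $n,m\ge1$, $d\ge\lceil n/m\rceil+2$, and $\epsilon$ below a suitable constant. There is a finite family of regular instances with the following properties. At reachable non-goal states, every step costs at least 1 and the heuristic error is at most $2\epsilon$. Each instance has a 1-certificate for $\mathrm{OPT}$ that is a single trajectory of $d$ queries. Every correct forward algorithm makes $\Omega(W)$ queries in expectation on some instance of the family.*

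**Theorem 3.** *For all $n,m,d\ge1$, some deterministic forward algorithm returns a valid answer on every regular instance after $O(W)$ queries.*

Theorem 3 is the usual grid search with duplicate detection (see, for example, Paden & Frazzoli 2016). We prove it in the Appendix to show that the lower bounds are nearly tight.

Each of our certificates yields a rival algorithm. The rival replays the certificate, and falls back on Theorem 3 at the first unexpected input or answer. Both kinds of certificate contain a $d$-step plan whose cost plus final heuristic value is $\mathrm{OPT}$, so a successful replay gives a valid answer. The rival is tailored to one instance and accuracy, but it is forward and it is correct on every regular instance.

Define the *competitive ratio* of an algorithm as the supremum, over regular instances and correct forward rivals, of its expected number of queries divided by the rival's. The rival is charged at least one query. For $n\ge2$ and small $\epsilon=2^{-j}$, the best competitive ratio of a correct forward algorithm then lies between
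$$\Omega(W/\log^6W)\quad\text{and}\quad O(W).$$
In the setting of Theorem 2 it lies between $\Omega(W/d)$ and $O(W)$. For $t_s>1$ and a fixed small accuracy, Theorem 1 separates $O(d^2)$ queries from $\Omega(t_s^{(n+m)d}/d^4)$.

Both lower bounds use the following lemma.

**Lemma 2.** *Let $I_0$ and $I_x^+,I_x^-$, for $1\le x\le M$, be regular instances that give the algorithm the same input. Let $E_1,\dots,E_M$ be disjoint sets of state-action pairs. Suppose that for each $x$:*

1. *every forward query sequence in $I_0$ that avoids $E_x$ receives the same answers in $I_0$, $I_x^+$ and $I_x^-$;*
2. *every valid answer for $I_x^+$ has $L>\mathrm{OPT}(I_x^-)$.*

*Then for any correct forward algorithm and any $Q>0$, the expected number of queries on $I_x^+$ is at least $Q/6$ for all but at most $6Q$ indices $x$.*

*Proof.* Use the same random bits in all runs. Let $\pi_x$ be the probability that one of the first $\lfloor Q\rfloor$ queries on $I_0$ lies in $E_x$. Disjointness gives $\sum_x\pi_x\le Q$, so at most $6Q$ indices have $\pi_x\ge1/6$. Fix any other $x$.

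Suppose that those queries avoid $E_x$, and that the run on $I_x^+$ returns a valid answer within $Q$ queries. By condition 1, the run on $I_x^-$ returns the same answer. By condition 2, it is invalid there. This has probability at most $1/3$. Hence the run on $I_x^+$ exceeds $Q$ queries with probability at least $2/3-1/3-1/6=1/6$. □

*Proof (Theorem 1(b)).* Let $\epsilon_0=\min(1/2,\gamma/16)$. Given $\epsilon=2^{-j}\le\epsilon_0$, let $i$ be the unique integer for which
$$\rho:=\Lambda2^{-i}\in(4\epsilon/\gamma,\ 8\epsilon/\gamma].$$
Then $\rho\le1/2$, $i\ge1$ and $2^{iq}=\Theta(W)$. Different values of $j$ give different values of $i$.

Fix all doors except door $i$. Let $I_0$ be the instance with door $i$ omitted, and let $I_x^+\in\mathcal F$ use the $x$-th candidate cube as door $i$. Let $E_x$ consist of the pairs at station $k$ whose argument to $f$ lies in that cube. Obtain $I_x^-$ from $I_x^+$ by subtracting
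$$4\gamma\Big(\frac\rho4-\Big\|y-\frac34\rho e_1\Big\|\Big)_+$$
from both the cost and the heuristic at station $d$.

Both functions remain at least $\gamma(\beta-\rho/4)\ge0$, and their Lipschitz constants in the state are at most $5\gamma/\sigma_d=c$. So $I_x^-$ also comes from a chain. The change is confined to the open cube $U$ of radius $\rho/4$ about $\frac34\rho e_1$.

Every $y\in U$ has $y_1>0$ and $\rho/2<\|y\|<\rho$. Suppose a value $u$ of $f$ satisfies $\mathrm{clip}(\Lambda u)\in U$. Then no clipping has occurred, so $u_1>0$ and $2^{-i-1}<\|u\|<2^{-i}$. Only door $i$ produces such values. Thus $U$ is unreachable in $I_0$. On the stations, the three transition functions agree outside $E_x$, so condition 1 of Lemma 2 holds.

In $I_x^-$, pass through door $i$ to the coordinate $\frac342^{-i}e_1$ and then take zero actions. The subsequent coordinates have norm below $1/2$, so only the last step has a cost. This gives
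$$\mathrm{OPT}(I_x^-)\le\gamma(\beta-\rho/4)<\gamma\beta-\epsilon.$$
In $I_x^+$, the plan of a valid answer ends at station $d$, where $H\ge\gamma\beta$. Hence $L\ge\gamma\beta-\epsilon$, and condition 2 holds.

Now choose all doors independently and uniformly, and apply Lemma 2 with $Q=M_i/(6(i+2)^2)$. Conditionally on the other doors, the expected number of queries is at least
$$\frac{2^{iq}}{36(i+2)^4}=\Omega(W/\log^4W),$$
except with probability at most $(i+2)^{-2}$. Since $\sum_{i\ge1}(i+2)^{-2}<1$, some choice of doors is exceptional for no $j$. □

*Proof (Theorem 1(a) and (c)).* Let $\kappa'=K\max(1,t_a/\sigma_d,c_a/\gamma)$. Choose a constant $\xi>0$ such that
$$\kappa'\xi\le\theta/2,\qquad Kt_a\xi\sum_{l=0}^{k}(Kt_s)^l\le\theta\sigma_{k+1}.\tag{2}$$
Let $B_0\subset\mathcal A$ be a finite set that contains $0$ and comes within $\xi$ of every action. Put
$$\eta=\min\Big(r,\frac{\epsilon}{\gamma(\kappa+\kappa'+2)}\Big),\qquad J=\lceil\log_2(\Lambda/\eta)\rceil,$$
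$$Z=\{0\}\cup\bigcup_{i=0}^J2^{-i}P,\qquad B=\bigcup_{i=0}^J2^{-i}B_0 .$$

*The queries.* The certificate has three parts.

1. Simulate every plan in $B_0^{k+1}$.
2. For each $u\in Z$, reach coordinate $u$ at station $k+1$, through a door or by the zero plan.
3. Follow each of these states to station $d$. Query all actions of $B_0$ at stations $k+1,\dots,d-1$, and all actions of $B$ at station $d$.

These queries are forward. Their number is $O(J(d+J))=O(\log^2W)$.

*Their density.* For $k<j\le d$ and every $y\in Y$, part 3 queries a state of station $j$ whose coordinate $v$ satisfies
$$\|y-v\|\le2r\|y\|+\eta\le3r.\tag{3}$$
To see this, let $\alpha=\lambda^{j-k-1}\in[1,\Lambda]$. If $y/\alpha\in2^{-i}R$ for some $0\le i\le J$, then some $u\in Z$ is within $r2^{-i}\le2r\|y\|/\alpha$ of it. Take $v=\mathrm{clip}(\alpha u)$, and note that clipping does not increase the distance to $y$. Otherwise $\|y\|\le\Lambda2^{-J}\le\eta$, and we take $v=0$. In the same way, every action $a$ has some $b\in B$ with
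$$\|a-b\|\le2\xi\|a\|+\eta.\tag{4}$$

*Other instances.* Consider any instance allowed by Definition 3. Let $(v,b)$ be a query of part 3 at station $j$. Compare it with the step that takes action $a$ from coordinate $y\in\mathbb R^n$. By the choice of $\kappa$ and $\kappa'$, the two costs, divided by $\gamma$, differ by at most
$$\kappa\|y-v\|+\kappa'\|a-b\|.\tag{5}$$
For $j<d$, the same bound holds for the two next coordinates.

Take a complete plan of this instance with cost below $\gamma\beta$. If there is none, we are done. Denote its actions by $a_j$ and its states by $s_j$, and let $y_j=(s_j-p_j)/\sigma_j$. A state within distance 1 of a station $j\le d$ is not in $\mathcal G$, so the plan continues from any such state.

Round the initial actions to $B_0$ and compare with part 1. By (2), each $s_j$ with $j\le k+1$ is within $\theta\sigma_{k+1}$ of station $j$. In particular, $y_{k+1}$ is within $\theta$ of $Y$.

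Suppose inductively that $y_j$ is within $\theta$ of $Y$, where $k<j\le d$. If $y_j\notin Y$, then (3) gives a queried $v$ with $\|y_j-v\|\le\theta+3r\le2\theta$, and so $\|v\|\ge1-2\theta$. Every cost observed at $v$ is at least $\gamma(\|v\|-\frac12)$. Round $a_j$ to $B_0$ and apply (5). Step $j$ then costs at least
$$\gamma\big(\tfrac12-2\theta-2\kappa\theta-\tfrac\theta2\big)\ge\gamma\big(\tfrac12-5\kappa\theta\big)=\gamma/4>\gamma\beta .$$
This is impossible, because costs are nonnegative. Hence $y_j\in Y$. If $j<d$, then (3) and (5) place $y_{j+1}$ within $3\kappa r+\kappa'\xi\le\theta$ of $Y$, which completes the induction.

We conclude that $y_d\in Y$ and that the plan takes an action $a_d$. Choose $v$ and $b$ by (3) and (4). The cost of this step, divided by $\gamma$, is at least
$$
\begin{aligned}
&\beta+\|v\|+\|b\|-\kappa\|y_d-v\|-\kappa'\|a_d-b\|\\
&\quad\ge\beta+\|y_d\|+\|a_d\|-(\kappa+1)(2r\|y_d\|+\eta)-(\kappa'+1)(2\xi\|a_d\|+\eta)\\
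&\quad\ge\beta-(\kappa+\kappa'+2)\eta\ \ge\ \beta-\epsilon/\gamma .
\end{aligned}
$$
Here we used $2r(\kappa+1)\le1$ and $2\xi(\kappa'+1)\le1$. This proves (a).

For (c), observe that the argument never used the answers of part 2. From part 1 it used only that the $j$-th state lies in station $j$. The queries and answers of part 3 are the same throughout $\mathcal F$. An unrestricted algorithm can therefore skip part 2. It checks its input, these facts, and the value of the zero plan, and returns that plan with $L=\gamma\beta-\epsilon$. If a check fails, it falls back on Theorem 3. □

The certificate makes no use of $H$. The same proofs therefore apply if $H$ is replaced by $0$ and the depth bound by $d+1$, with $W$ unchanged. So the gap persists even when the algorithm knows the heuristic everywhere.

*Proof (Theorem 2).* We use the second construction, with its own value of $\rho$. The door is an open box with radius $\rho/t_s$ in the state and $\rho/t_a$ in the action. For small $\epsilon$, the set $V_k\times\mathcal A$ contains
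$$M=\lfloor\sigma_kt_s/\rho\rfloor^n\,\lfloor t_a/\rho\rfloor^m=\Omega(W)$$
disjoint boxes of this shape. Let $E_1,\dots,E_M$ be these boxes, placed at station $k$. The family consists of the instances $I_x^+$ with door $E_x$. Let $I_0$ have $T_k=0$, and obtain $I_x^-$ from $I_x^+$ by setting $T_{d-1}(v,a)=-t_sv$. All these instances share $\mathcal G$, $C$ and $H$.

Forward queries that avoid $E_x$ reach only $v=0$ after station $k$, so they cannot tell $I_0$, $I_x^+$ and $I_x^-$ apart. Passing through the center of the door shows that $\mathrm{OPT}(I_x^-)\le d+1$. A valid answer for $I_x^+$ has $L\ge d+1+\epsilon$. Lemma 2 with $Q=M/12$ now gives the lower bound.

The certificate for $I_x^+$ is a $d$-step trajectory that passes through $(v^*,a^*)$ and then takes zero actions. Its last query sends $p_{d-1}+\delta e_1$ to $p_d+t_s\delta e_1$. Let $\Delta=2t_a\sum_{l<d}t_s^l$, and take $D>\Delta+(d+2)/c_s+2$ in Lemma 1.

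Consider any transition function that obeys the stated constants and agrees with this trajectory. Take any complete plan of cost at most $d+2$; costlier plans already exceed $d+1+2\epsilon$. For $j\le d$, its state $s_j$ is within $\Delta$ of the $j$-th simulated state. Hence $s_j\notin\mathcal G$, and steps $0,\dots,d$ all occur. By (1), step $j$ costs $C(u_j,a_j)+c_s\|s_j-u_j\|$ for some $u_j\in V$. Since $\|s_j-u_j\|\le(d+2)/c_s$, the point $u_j$ lies in station $j$.

Put $e=\|s_{d-1}-u_{d-1}\|$ and $\alpha=\|a_{d-1}\|$. The first $d$ steps cost at least $d+c_se+c_a\alpha$. Comparison with the last query shows that the first entry $z$ of $s_d-p_d$ satisfies
$$z\ge t_s\delta-t_s(\delta+e)-t_a\alpha=-t_se-t_a\alpha .$$
The function $\psi$ is $c_s$-Lipschitz, and we have $\omega t_s\le c_s$ and $\omega t_a\le c_a$. So step $d$ costs at least
$$1+\psi(z)\ge1+2\epsilon-c_se-c_a\alpha .$$
The total is at least $d+1+2\epsilon=\mathrm{OPT}(I_x^+)$. □

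## Concluding Remarks

We determined the best competitive ratio of forward search, up to logarithmic factors, for regular Lipschitz instances of dimension at least two. Better sampling rules, exact envelopes, state merging and randomization may all help on particular instances. None of them can give the guarantee that A* has on graphs. This remains so if the rival must work with Lipschitz constants that are too large by any fixed factor.

Our instances are artificial, and they say nothing about typical performance. Theorem 1 relies on steps of zero cost, while Theorem 2 relies on a known cost function. We have not determined the ratio for $n=1$ with unknown costs.

Theorem 1(c) suggests one way forward. A planner whose simulator can be started anywhere may gain a great deal by spending a few queries on states it has not reached.

## References

Bachoc, F.; Cesari, T.; and Gerchinovitz, S. 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *NeurIPS 34*. arXiv:2102.01977.

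Belomestny, D. 2026. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Chow, C.-S., and Tsitsiklis, J. N. 1989. The complexity of dynamic programming. *J. Complexity* 5(4):466–488.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A*. *J. ACM* 32(3):505–536.

Hansen, P.; Jaumard, B.; and Lu, S.-H. 1991. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* 16(2):334–350.

Helmert, M.; Lattimore, T.; Lelis, L. H. S.; Orseau, L.; and Sturtevant, N. R. 2019. Iterative budgeted exponential search. Extended version, arXiv:1907.13062.

Ieong, S.; Lambert, N.; Shoham, Y.; and Brafman, R. 2007. Near-optimal search in continuous domains. In *Proc. 22nd AAAI Conf. on Artificial Intelligence*.

McShane, E. J. 1934. Extension of range of functions. *Bull. Amer. Math. Soc.* 40:837–842.

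Paden, B., and Frazzoli, E. 2016. A generalized label correcting method for optimal kinodynamic motion planning. In *Workshop on the Algorithmic Foundations of Robotics*.

Yin, D.; Hao, B.; Abbasi-Yadkori, Y.; Lazić, N.; and Szepesvári, C. 2022. Efficient local planning with linear function approximation. In *Proc. Algorithmic Learning Theory*. arXiv:2108.05533.

Zhao, R. 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix

*Proof (Lemma 1).* Let $\nu=t_s/2$ and
$$p_j=D\max(1,\nu^{-d})\sum_{l<j}\nu^l\,e_1 .$$
Define $T,C,H$ on stations $0,\dots,d$ as in the statement. On station $d+1$, let $T=p_{d+1}$ and $C=H=0$.

Take points in two different stations, whose centers are $\Delta\ge D$ apart. The points are at least $\Delta-2$ apart. Their successors under a common action are at most $\nu\Delta+2$ apart, which is at most $t_s(\Delta-2)$ for large $D$. Costs and heuristics are bounded, so for large $D$ they also obey the constants $c_s$ and $h$ across stations.

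Extend $C$ from $V$ to $\mathbb R^n$ by (1). Extend $H$ and each entry of $T$ by the same formula, with slopes $h$ and $t_s$ respectively (McShane 1934). The extensions keep the values on $V$ and the Lipschitz constants in both arguments. They also keep $C$ and $H$ nonnegative.

If $u$ attains the minimum in (1), then
$$C(s,a)+H(T(s,a))-H(s)\ \ge\ C(u,a)+H(T(u,a))-H(u)+(c_s-ht_s-h)\|s-u\|\ \ge\ 0.$$
Thus $H$ is consistent. It vanishes on $\mathcal G$, so it is admissible. Finally, every plan of $d+1$ actions is complete. □

*Proof (Theorem 3).* Let $F_j(s)$ be the minimum, over $d-j$ actions from $s$, of their cost plus the final heuristic value. As in Lemma 1 of Ieong *et al.*, $F_j$ is Lipschitz with constant
$$N_j=c_s\sum_{l<d-j}t_s^l+h_st_s^{d-j}=O(\lambda^{d-j}).$$
On a regular instance, $F_0(s_0)\le\mathrm{OPT}$. Indeed, a complete plan shorter than $d$ can be padded at no cost, and admissibility covers the longer ones. Set
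$$w_j=\frac{\epsilon}{2(j+1)^2\,(c_a+(1+t_a)N_{j+1})}.$$

Start from $S_0=\{s_0\}$. Query each state of $S_j$ with a grid of actions of mesh at most $w_j$. Partition $\mathbb R^n$ into cubes of side $w_j$. In each cube that contains successors, keep one with the least accumulated cost $g$. The kept states form $S_{j+1}$.

Let $b_j=\min_{s\in S_j}(g(s)+F_j(s))$. Rounding an optimal action to the grid, and then replacing its successor by the kept state, gives
$$b_{j+1}\le b_j+(c_a+t_aN_{j+1}+N_{j+1})w_j=b_j+\frac{\epsilon}{2(j+1)^2}.$$
Hence $b_d\le F_0(s_0)+\epsilon$. The bound $L=b_d-\epsilon$, together with the plan attaining $b_d$, is a valid answer.

The states reachable in exactly $j$ steps form a set of diameter $O(\lambda^j)$. So $|S_j|=O\big(((j+1)^2\lambda^d/\epsilon)^n\big)$, and each of these states receives $O\big(((j+1)^2\lambda^{d-j}/\epsilon)^m\big)$ queries. The total is
$$O\Big((\lambda^d/\epsilon)^{n+m}\sum_{j<d}(j+1)^{2(n+m)}\lambda^{-jm}\Big)=O\big((\lambda^d/\epsilon)^{n+m}\big).$$
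This is $O(W)$ when $md\ge n+m$. Otherwise $d$ is bounded by a constant, and even without discarding any state the search makes $O(\epsilon^{-md})=O(W)$ queries. □
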